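# Competitive Chunk Skipping for Video Streaming from Multiple Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who downloads the chunks of a video from $d$ first-in first-out helper queues, and who can keep at most $\rho$ chunks waiting for a missing predecessor. When this limit is exceeded, the user must skip a missing chunk or discard a received one, at a known chunk-dependent penalty. We determine how much more total penalty a causal user pays, in the worst case, than an oracle that knows the arrival order. i) A deterministic policy pays at most $4d-3$ times as much as the oracle, for every $\rho$ and all penalties. As $\rho\to\infty$, no deterministic policy has a smaller factor. ii) For $d\ge\rho+2$, the best deterministic factor is $2$ if $\rho=0$, $(3+\sqrt5)/2$ if $\rho=1$, and $\rho+1$ if $\rho\ge3$. For $\rho=2$ it lies between $3$ and $3.281$. iii) For equal penalties and $d\ge2$, it is exactly $2$. iv) If the user may keep $B$ chunks while the oracle keeps $\rho$, then for $d\ge2$ and $B\to\infty$ the best factor tends to $2$ for deterministic policies. It tends to $e/(e-1)$ for randomized policies when the arrivals do not depend on the random choices.

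## I. Introduction

In a dense wireless network, a video client is usually within reach of several base stations or caches, called *helpers*. Bethanabhotla, Caire and Neely [1] exploit this by sending each chunk request to the helper with the shortest queue. They compare their scheduler with a lookahead oracle on arbitrary sample paths, since mobility and variable bit-rate coding make statistical assumptions hard to justify.

Chunks that pass through different queues arrive out of order. The player in [1, Sec. IV] handles this with a threshold rule: a missing chunk is skipped once more than $\rho$ later chunks are waiting for it. No guarantee is given for this rule, although its effect can be large. The mobile user simulated in [1] skips 16% of its chunks. Later work changes the request architecture to avoid reordering [2], or studies how to dimension the resequencing buffer [3].

This paper applies the sample-path viewpoint of [1] to the player itself. *If at most $\rho$ chunks may wait, how much more video must a causal player lose than one that knows the arrival order, and how does this depend on the number of helpers?*

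The closest results belong to competitive analysis [4]. Our problem is an online covering problem with constraints of size $\rho+2$, so the general algorithm of [5] achieves the factor $\rho+2$. Without the option of skipping, it resembles preemptive admission control on a line [6] and weighted paging with known next-request times. For the latter, the deterministic factor grows linearly with the cache size when weights are arbitrary [7], [8], and Bansal *et al.* [9] achieve the factor $\ell$ for $\ell$ distinct weights. When several known request sequences are interleaved, factors linear in their number are known for unit weights [10] and for one weight per sequence [9]. Here the weights within each sequence are arbitrary, and one skip can release many waiting chunks. We know of no earlier bound in this setting that is independent of both the memory and the weights.

**Contributions:**

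i) We give a deterministic policy with factor $4d-3$ for $d$ first-in first-out (FIFO) helpers, any memory and any penalties. We prove that this constant is optimal among deterministic policies as $\rho\to\infty$ (Theorem 1).

ii) In the opposite regime $d\ge\rho+2$, we find the exact deterministic factor for every $\rho\ne2$ (Theorem 2).

iii) For equal penalties and $d\ge2$, we show that abandoning one chunk at each end of the waiting set attains the optimal deterministic factor $2$ (Theorem 3). The threshold rule has no finite factor even for two helpers (Section V).

iv) We show that spare memory removes the dependence on $d$. As it grows, the optimal deterministic and randomized factors tend to $2$ and $e/(e-1)$ for every $d\ge2$ (Theorem 4).

Several tools are borrowed. Charging credits at equal rates is due to Young [11], and evicting the farthest item of a weight class is used in [9]. The constant $4$ comes from online bidding [12], and nested penalty scales appear in the lower bounds of [7], [8]. The randomized policy uses the water-filling method for online bipartite vertex cover [13], [14]. The lower bounds $2$ and $e/(e-1)$ are the ski-rental arguments [15].

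Section II gives the model. Section III formulates the problem, presents the main policy and states its optimality. Section IV treats equal penalties and spare memory, and Section V returns to the threshold rule. The technical proofs are in the Appendices.

## II. System Model

### A. Helper queues and arrival order

One user requests the chunks $1,\dots,n$ in this order. Chunk $k$ is requested from helper $h(k)\in\{1,\dots,d\}$, and failing to play it incurs a penalty $w_k>0$. We write $w(\mathcal X)=\sum_{k\in\mathcal X}w_k$. The words "above" and "below" refer to chunk numbers.

Chunks are delivered one at a time, and $t=0,\dots,n$ counts deliveries. A chunk that has not been delivered is *missing*.

**Definition 1.** A *sample path* consists of the penalties, the helper assignment, and a delivery order in which the chunks of each helper arrive in increasing order. ◊

Let $\mathcal R_t(a)$ be the set of chunks above $a$ delivered by time $t$. Let $\mathcal N(a)$ be the set of chunks that *overtake* $a$, i.e., that are above $a$ and are delivered before it.

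### B. Skipping, discarding and waiting

**Definition 2.** A *policy with memory $\rho$* chooses sets $\mathcal D_0\subseteq\dots\subseteq\mathcal D_n$ of *abandoned* chunks such that, for all $t$,

$$|\mathcal R_t(a)\setminus\mathcal D_t|\le\rho\quad\text{for every missing }a\notin\mathcal D_t. \tag{1}$$

Its *loss* is $L=w(\mathcal D_n)$. It is *causal* if $\mathcal D_t$ does not depend on the order of the deliveries after $t$. ◊

Abandoning a missing chunk is called *skipping*, and abandoning a delivered chunk is called *discarding*. The *head* $a_t$ is the lowest missing chunk outside $\mathcal D_t$, or $n+1$ if there is none. The chunks in $\mathcal C_t=\mathcal R_t(a_t)\setminus\mathcal D_t$ are *waiting*, so (1) says that $|\mathcal C_t|\le\rho$. The head never decreases, and the unabandoned chunks below it are playable. We omit $t$ when it is clear.

Our policies use only the penalties and helpers of chunks already requested. Our lower bounds hold even if all penalties and helpers are announced in advance.

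## III. Problem Formulation and Skipping Policy

An oracle that knows the sample path can abandon its chunks at the outset. Its loss is

$$L^*_\rho=\min\bigl\{w(\mathcal D):\ |\mathcal N(a)\setminus\mathcal D|\le\rho\ \text{ for all }a\notin\mathcal D\bigr\}. \tag{2}$$

Let $r(\rho,d)$ be the infimum of the numbers $r$ for which some deterministic causal policy with memory $\rho$ satisfies $L\le rL^*_\rho$ on every sample path with $d$ helpers.

**Remark 1.** *Relation to the threshold rule.* The rule of [1] compares the number of waiting chunks with $\rho$. We take this limit as the constraint and ask for the cheapest way to respect it. The penalties play the role of the per-chunk quality penalties in [1, Remark 1]. Stall time is not part of the loss, and pre-buffering remains a separate mechanism. ◊

### A. Dynamic skipping policy

Round each penalty up to a power of two, $\hat w_k=2^{\lceil\log_2w_k\rceil}<2w_k$. If helper $h$ has waiting chunks, its *price* $p_h$ is the least $\hat w_k$ among them. Its *candidate* $z_h$ is the highest of its waiting chunks with $\hat w_k=p_h$.

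The player keeps a credit $x_h$ for each helper and a credit $y_k$ for each chunk, all initially zero. After each delivery, it repeatedly executes the first applicable rule below, until none applies.

- **R1 (discard).** If a helper with waiting chunks has $x_h\ge p_h$, discard $z_h$ and subtract $\hat w_{z_h}$ from $x_h$.
- **R2 (skip).** If the head $a$ has $y_a=w_a$, skip it.
- **R3 (charge).** If $|\mathcal C|>\rho$, raise $x_h$ at rate $1$ for every helper with waiting chunks, and raise $y_a$ at rate $1/4$ for the head $a$, until R1 or R2 applies.

Time in R3 is only a bookkeeping variable, which we call *charging time*. Each execution of R3 is followed by an abandonment, so the procedure terminates with $|\mathcal C|\le\rho$.

### B. Derivation of the loss bound

We first divide the oracle's losses into chunks that came too late and chunks that came too early. For $\rho=0$, this is the vertex splitting in Fulkerson's proof of Dilworth's theorem [16].

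**Lemma 1.** *There are disjoint sets $\mathcal S,\mathcal E$ with $w(\mathcal S)+w(\mathcal E)=L^*_\rho$ such that*

$$|\mathcal N(a)\setminus\mathcal E|\le\rho\quad\text{for all }a\notin\mathcal S. \tag{3}$$

*Proof:* See Appendix A. ∎

Let $\tau$ be the total charging time. By the FIFO property, the helper of the head has no waiting chunk. Hence at most $d-1$ helper credits rise at once. Every abandoned chunk is paid for by credit, so

$$L\le\left(d-1+\tfrac14\right)\tau. \tag{4}$$

The charging time during which the head is in $\mathcal S$ is at most $4w(\mathcal S)$. At any other charging instant, the head $a$ satisfies

$$|\mathcal R(a)\setminus\mathcal E|\le\rho<|\mathcal R(a)\setminus\mathcal D|$$

by (3). Writing $\mathcal R_h$ for the chunks of helper $h$ in $\mathcal R(a)$, we conclude that some helper satisfies

$$|\mathcal R_h\cap\mathcal E|>|\mathcal R_h\cap\mathcal D|. \tag{5}$$

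The main step is to bound how long one helper can be in this state.

**Lemma 2.** *The total charging time during which (5) holds for helper $h$ is at most $4w(\{k\in\mathcal E:h(k)=h\})$.*

*Proof:* See Appendix A. ∎

Summing over the helpers gives $\tau\le4w(\mathcal S)+4w(\mathcal E)=4L^*_\rho$. With (4), this yields

$$L\le(4d-3)L^*_\rho. \tag{6}$$

### C. Optimality

**Theorem 1.** *For every $\rho\ge0$, the policy of Section III-A satisfies (6) on every sample path with $d$ helpers. Moreover, for every fixed $d\ge2$,*

$$\lim_{\rho\to\infty}r(\rho,d)=4d-3.$$

*Proof:* The upper bound was derived above. For the lower bound, see Appendix B. ∎

When helpers are numerous, the memory determines the factor instead. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.** *If $d\ge\rho+2$, then*

$$r(\rho,d)=\begin{cases}2,&\rho=0,\\ 1+\varphi,&\rho=1,\\ \rho+1,&\rho\ge3,\end{cases}$$

*and $3\le r(\rho,d)\le(9+\sqrt{17})/4<3.281$ for $\rho=2$. The upper bounds hold for all $d$.*

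**Corollary 1.** *For all $\rho\ge0$ and $d\ge2$,*

$$\min\{d-2,\rho+1\}\le r(\rho,d)\le\min\{4d-3,\rho+2\}.$$

*Proof:* See Appendix C for both statements. ∎

## IV. Equal Penalties and Spare Memory

### A. Equal penalties

If all penalties are equal, no credits are needed. Whenever $\rho+1$ chunks are waiting, the *two-ended rule* discards the highest waiting chunk and then skips the head.

**Theorem 3.** *Suppose that all penalties are equal. The two-ended rule satisfies $L\le2L^*_\rho$ for all $\rho$ and $d$. For $d\ge2$, no deterministic causal policy with any fixed finite memory guarantees a smaller factor against $L^*_\rho$.*

*Proof:* See Appendix D. ∎

### B. Spare memory

Now let the penalties be arbitrary, and give the player memory $B\ge\rho$. The player simulates the following process, which does not depend on what it abandons.

Each missing chunk $a$ is a vessel of capacity $w_a$, initially empty. Its *level* $\ell_a\in[0,1]$ is the filled fraction. On delivery, a chunk $b$ ceases to be a vessel and receives its own supply of $w_b$ units of water. A delivered chunk is *open* if it has water left and some missing chunk below it has level less than $1$.

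Suppose that after a delivery there are $B+1$ open chunks $b_1<\dots<b_{B+1}$. Let $u_i$ be the water left to $b_i$, and set

$$\delta=\min_i\min\Bigl\{u_i,\ \frac1i\sum_{a<b_i,\ a\text{ missing}}w_a(1-\ell_a)\Bigr\}. \tag{7}$$

In increasing order of $i$, each $b_i$ pours $\delta$ units into the missing chunks below it, always into those of lowest level. By (7), this is possible and at least one $b_i$ ceases to be open.

The player fixes a threshold $\Theta\in(0,1]$ at the start of the session. After each delivery and the resulting pouring, it skips every missing chunk with $\ell_a\ge\Theta$. It then discards every waiting chunk that has no water left.

**Theorem 4.** *Let $B\ge\rho$ and $\kappa=(B+1)/(B+1-\rho)$. The above policy has memory $B$. On every fixed sample path, with any number of helpers:*

*a) if $\Theta=1$, then $L\le2\kappa L^*_\rho$;*

*b) if $\Pr(\Theta\le x)=(e^x-1)/(e-1)$ for $x\in[0,1]$, then $\mathbb E[L]\le\frac e{e-1}\kappa L^*_\rho$.*

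*For $d\ge2$ and any finite $B$, no causal policy guarantees a factor below $2$ deterministically, or below $e/(e-1)$ in expectation.*

*Proof:* See Appendix D. ∎

## V. An Example, Discussion and Conclusions

The rule of [1] operates in slots. If the next chunk is missing and more than $\rho$ later chunks have arrived, it skips that chunk, with at most one skip per slot. It never discards a waiting chunk.

Take unit penalties and an integer $m\ge2$. A fast helper delivers each multiple $k$ of $m$ in slot $k$. A slow helper delivers every other chunk $k$ in slot $k+(\rho+2)m$.

If in slot $t\le n$ the head is below $t-(\rho+1)m$, then more than $\rho$ fast chunks are waiting, so the head advances. By induction, the head is at least $t-(\rho+1)m$ at the end of slot $t$. Thus every slow chunk $k<n-(\rho+1)m$ is skipped before it arrives.

As $n\to\infty$, the threshold rule therefore loses a fraction $1-1/m$ of the video. Abandoning just the fast chunks needs no memory and loses a fraction $1/m$. For $m=100$ and any fixed $\rho$, the threshold rule loses 99% of a long video, while the two-ended rule loses at most 2% by Theorem 3. The failure comes from treating a few early chunks as evidence that all the others are late.

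For unequal penalties and large memory, each additional helper raises the optimal deterministic factor by $4$. With three helpers and the value $\rho=50$ used in [1], our guarantee is $9$, whereas the general covering bound is $52$. Against an oracle with half the player's memory, Theorem 4 gives an expected factor below $3.17$ for any number of helpers.

These are worst-case statements. The lower bounds of Theorems 1 and 2 use widely spread penalties, and we do not claim that the scheduler of [1] typically produces our sample paths. We have not determined the exact value of $r(2,d)$ or, in general, of $r(\rho,d)$ for finite $\rho>d-2$. The optimal randomized factor for $B=\rho\ge1$ also remains open.

## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* Let $\mathcal D^*$ attain (2). Let $\mathcal E$ consist of the chunks of $\mathcal D^*$ that overtake some chunk outside $\mathcal D^*$, and let $\mathcal S=\mathcal D^*\setminus\mathcal E$.

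If $a\notin\mathcal D^*$, then $\mathcal N(a)\cap\mathcal D^*\subseteq\mathcal E$, and (3) follows from (2). If $a\in\mathcal E$, then $a$ overtakes some $a'\notin\mathcal D^*$. Hence $\mathcal N(a)\subseteq\mathcal N(a')$, and (3) follows from the first case. ∎

*Lemma 2.* Fix $h$. Just before each delivery, $x_h<p_h$ if $h$ has waiting chunks. Removing waiting chunks cannot lower $p_h$. So R1 acts on $h$ in only two situations:

- R3 has raised $x_h$ to exactly $p_h$.
- A chunk $z$ with $\hat w_z\le x_h$ has just been delivered. Then $z$ is the candidate, and we treat its delivery and discard as one event.

With this convention, $x_h\le p_h$ between events. Since only heads are skipped, all chunks in $\mathcal R_h\cap\mathcal D$ were discarded.

For the analysis, we maintain an injective partial map $\pi$ from $\mathcal R_h\cap\mathcal E$ to $\mathcal R_h\cap\mathcal D$. A chunk $b\in\mathcal R_h\cap\mathcal E$ is *free* if it has no partner, in which case we write $\pi(b)=0$. It is *settled* if $\pi(b)\ge b$, and *unsettled* otherwise. The updates below keep every discarded member of $\mathcal R_h\cap\mathcal E$ settled, so unsettled chunks are waiting. For unsettled $b$, define

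$$\beta(b)=2\hat w_b-\min\{\hat w_k:\ k\in\mathcal C,\ h(k)=h,\ \pi(b)<k\le b\}. \tag{8}$$

The set in (8) contains $\hat w_b$, so

$$x_h\le p_h\le\hat w_b\le\beta(b)\le2\hat w_b. \tag{9}$$

Consider the potential

$$\Phi=\sum_{b\text{ unsettled}}\beta(b)-x_h\,1\{\text{some chunk is free}\}.$$

It starts at zero and is nonnegative by (9). We now examine every event that can change it.

1. *Charging.* If some chunk is free, $\Phi$ falls at rate $1$. Otherwise it is constant.

2. *The head advances.* The chunks passed leave $\mathcal R_h$, and their pairs are dissolved. A settled chunk leaves no later than its partner. An unsettled chunk may lose its partner and become free. This adds nothing to the set in (8), because all waiting chunks lie above the head. Thus no $\beta(b)$ increases. If the indicator drops to zero, a free chunk has left and the sum has fallen by at least $x_h$. So $\Phi$ does not increase.

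3. *A chunk $z$ enters $\mathcal R_h$ and is kept.* By the FIFO property, $z$ is above all other chunks of $\mathcal R_h$, so their values (8) are unchanged. If $z\in\mathcal E$, it is free and $\Phi$ rises by at most $2\hat w_z$. Otherwise $\Phi$ is unchanged.

4. *A chunk $z$ enters $\mathcal R_h$ and is discarded at once.* If $z\in\mathcal E$, set $\pi(z)=z$. Then $\Phi$ rises by at most $\hat w_z$. If $z\notin\mathcal E$ and some $b$ is free, set $\pi(b)=z$. This settles $b$, since $z>b$. The sum falls by at least the old value of $x_h$, so $\Phi$ does not increase. In the remaining case $\Phi$ is unchanged.

5. *The candidate $z$ is discarded after charging, and $x_h$ drops from $p_h$ to $0$.* Removing $z$ from $\mathcal C$ increases no $\beta(b)$.
   - If $z$ is an unsettled member of $\mathcal E$, reset $\pi(z)=z$. The sum falls by at least $\beta(z)\ge p_h$.
   - Otherwise, if some $b$ is free, set $\pi(b)=z$. If $b<z$, then $b$ is settled and the sum falls by at least $p_h$. If $b>z$, the minimum in (8) rises from $p_h$ to at least $2p_h$, because $z$ was the highest waiting chunk of $h$ with rounded penalty $p_h$. Again the sum falls by at least $p_h$.
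   - Otherwise no chunk is free, and the second term of $\Phi$ remains zero.

   In all three cases $\Phi$ does not increase.

The total increase of $\Phi$ is therefore at most the sum of $2\hat w_z\le4w_z$ over the chunks $z\in\mathcal E$ of helper $h$. Whenever (5) holds, injectivity of $\pi$ forces some chunk to be free, so $\Phi$ falls at rate $1$. The lemma follows. ∎

## Appendix B: Proof of Theorem 1

A *test* consists of fixed penalties, a fixed helper assignment, and a rule that chooses each delivery from the policy's decisions so far, respecting FIFO order. Against a deterministic policy, it produces one sample path. To *flush* a set of chunks is to deliver its missing members in increasing order.

We formally allow memory $-1$ in (1) and (2), which forces every chunk to be abandoned at the outset. Say that $P(d,j,\alpha,\epsilon)$ holds if some test with $d$ helpers ensures, against every deterministic causal policy with memory $j$,

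$$L\ge1,\qquad(1+\epsilon)L\ge\alpha L^*_j,\qquad|\mathcal N(a)|\le j+1\ \text{ for all }a. \tag{10}$$

The last property survives if the test is interrupted and flushed. Indeed, a feasible partial run can always be continued by abandoning everything, and flushing creates no new overtaking.

A single chunk of penalty $1$ gives $P(1,-1,1,\epsilon)$ for every $\epsilon>0$. Theorem 1 follows by applying the next lemma $d-1$ times, starting from an arbitrarily small $\epsilon$.

**Lemma 3.** *Let $j\ge-1$, $\alpha\ge1$ and $0<\epsilon\le1/4$. Then $P(d,j,\alpha,\epsilon)$ implies $P(d+1,j+U,\alpha+4,4\epsilon)$ for every sufficiently large integer $U$.*

*Proof:* Let $K\ge1$ be the total penalty of the given test. Choose an integer $M$ with $(1+\epsilon)^{M-2}\ge4$, and put

$$W=\frac{\alpha MK}{\epsilon},\qquad\overline W=5^MW,\qquad J=\left\lceil\frac{4\overline W}{\epsilon}\right\rceil,\qquad W_i=W(1+\epsilon)^{(i-1)/J}.$$

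Let $U$ be any integer with $W_U>\overline W$. In playback order, the new video is

$$I_1,\ b_1,\ I_2,\ b_2,\ \dots,\ I_{2U},\ b_{2U}.$$

Each $I_i$ is a copy of the given test on the old $d$ helpers. The *marker* $b_i$ is a single chunk of penalty $W_i$ on the new helper.

*Delivery rule.* The test starts in stage $1$. To enter stage $s$, flush everything below $I_s$, and then flush $\{b_s,\dots,b_{s+U-1}\}$. Next run the given test on $I_s$, checking before each delivery whether the policy has abandoned some $b_k$ with $k\ge s$. As long as it has not, $U$ unabandoned markers lie above $I_s$ and have been delivered, so the policy acts on $I_s$ with memory $j$. The stage ends in one of two ways.

- The copy is *completed*. Stop if $J$ copies have now been completed, and otherwise enter stage $s+1$.
- The check finds such a marker $b_k$, and the copy is *interrupted*. If this is the $m$-th interruption, call $v_m=W_k$ the $m$-th *bid* and let $V_m=v_1+\dots+v_m$. Stop if $(1+\epsilon)^2V_m\ge4W_s$, and otherwise enter stage $k+1$.

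On stopping, flush the whole video. All these deliveries respect FIFO order.

*There are at most $M$ bids.* Suppose that bid $m\ge2$ occurs in stage $s$ and does not stop the test. Fewer than $J$ copies have been completed, so $W_s\le(1+\epsilon)v_{m-1}$. Hence $V_m<4v_{m-1}/(1+\epsilon)$. The ratios $q_m=V_m/V_{m-1}>1$ thus satisfy $q_2<4$ and, for $m\ge3$,

$$q_m<\frac4{1+\epsilon}\Bigl(1-\frac1{q_{m-1}}\Bigr)\le\frac{q_{m-1}}{1+\epsilon}.$$

So $1<4(1+\epsilon)^{2-m}$, which gives $m<M$.

Each nonstopping bid multiplies the current value $W_s$ by less than $5$. All completed copies together multiply it by at most $1+\epsilon$. Every stage therefore has $W_s\le\overline W$, and so $s<U$. In particular, the delivery rule stays within the video.

*The oracle's loss.* Markers are never overtaken. A chunk in a copy that was never started is overtaken only by markers, and by at most $U-1\le j+U$ of them. A chunk in a started copy is overtaken by $U$ markers and at most $j+1$ other chunks. This proves the last property in (10) for the new test.

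Let $Y$ be the sum of $L^*_j$ over the completed copies, and let $s$ be the final stage. The oracle may act optimally on each completed copy and abandon the interrupted copies entirely. Alternatively, it may abandon only $b_s$. Since $s<U$, this marker was delivered on entering stage $1$, and it overtakes every chunk of every started copy. Hence

$$L^*_{j+U}\le Y+MK,\qquad L^*_{j+U}\le W_s. \tag{11}$$

*The policy's loss.* Let $X$ be its loss on the completed copies and $V$ the sum of all bids. The bids are penalties of distinct abandoned markers, so $L\ge X+V$. By (10), $\alpha Y\le(1+\epsilon)X$.

When the test stops, either $(1+\epsilon)^2V\ge4W_s$ or $X\ge J$. In both cases,

$$L\ge W\ge1\qquad\text{and}\qquad4W_s\le(1+\epsilon)^2V+\epsilon X.$$

Combining the two bounds in (11) with weights $\alpha$ and $4$, and using $\alpha MK=\epsilon W$, we obtain

$$(\alpha+4)L^*_{j+U}\le(1+2\epsilon)X+(1+\epsilon)^2V+\epsilon L\le(1+4\epsilon)L.\qquad\blacksquare$$

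## Appendix C: Proof of Theorem 2 and of Corollary 1

The case $\rho=0$ follows from Theorem 4 with $B=0$, whose proof does not use this appendix. Let $\rho\ge1$.

### 1) Upper bounds

For $\rho=1$, set $(\gamma,\eta,c)=(\varphi,1/\varphi,1)$. For $\rho\ge2$, set $\eta=c=\gamma/2$, where $\gamma=(1+\sqrt{17})/4$ if $\rho=2$ and $\gamma=1$ if $\rho\ge3$. In every case $\gamma\ge1\ge c$, and substitution verifies that:

- (a) any two entries of the list $1,\eta,c,\dots,c$, with $\rho$ copies of $c$, sum to at least $\gamma$;
- (b) $1+\eta+\rho c+\gamma\le(\rho+\gamma)\gamma$.

We construct a policy with factor $\rho+\gamma$. Every chunk $k$ has a *skip account* and a *discard account*, each with initial balance $w_k$. The policy also keeps a *debt* $\delta$, initially zero. While $\rho+1$ chunks are waiting, it acts as follows.

*Case $\delta=0$.* Let $\mathcal T$ be the waiting set, and let $\sigma$ be the least discard balance in $\mathcal T$. Let $\mathcal A$ be the set of missing unskipped chunks below $\min\mathcal T$, and let $u$ be their total skip balance.

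- If $u\le\gamma\sigma$, debit $u/\gamma$ from each discard account in $\mathcal T$, empty the skip accounts in $\mathcal A$, and skip all of $\mathcal A$. The chunk $\min\mathcal T$ becomes playable.
- Otherwise, debit $\sigma$ from each discard account in $\mathcal T$, discard one chunk whose account is now empty, and set $\delta=\sigma$. Call the other $\rho$ chunks of $\mathcal T$ *survivors*.

*Case $\delta>0$.* The waiting set consists of the survivors and the chunk $b$ just delivered. Decrease $\delta$ continuously. Per unit of decrease, debit $\gamma$ from the head's skip account, debit $\eta$ from the discard account of $b$, and refund $1-c$ to each survivor's discard account. Skip the head, or discard $b$, when the corresponding account is empty. Continue until $\delta=0$ or at most $\rho$ chunks are waiting.

There is one further rule. When an unskipped member of $\mathcal A$ is delivered while $\delta>0$, first reduce both its skip balance and $\delta$ by the smaller of the two.

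While $\delta>0$, these operations keep the total skip balance of the missing unskipped members of $\mathcal A$ at least $\gamma\delta$. Hence the head is in $\mathcal A$ and all survivors are waiting, as the second case requires. It also follows that the final debt is zero.

We divide the net debits into *bundles*, grouping each portion of a debt with the operation that clears it. There are three types, each with a size $s\ge0$.

1. An amount $s$ from each chunk of $\mathcal T$, and $\gamma s$ in total from the skip accounts of $\mathcal A$. Here $\min\mathcal T$ is never discarded.
2. An amount $s$ from each chunk of $\mathcal T$, and $s$ from the skip account of some $a\in\mathcal A$. Here $a$ is delivered without being skipped.
3. An amount $s$ from the discarded chunk of $\mathcal T$, $cs$ from each survivor, $\eta s$ from a later chunk $b$, and $\gamma s$ from the skip account of a head $a$. Here $\mathcal T\cup\{b\}\subseteq\mathcal N(a)$.

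The *cost* of a bundle is its part in skip accounts of skipped chunks and discard accounts of discarded chunks. These accounts end empty, so the costs sum to $L$. Its *value* is its part in skip accounts of $\mathcal S$ and discard accounts of $\mathcal E$. Balances are never negative, so the values sum to at most $L^*_\rho$.

Bundles of types 1 and 2 cost at most $(\rho+\gamma)s$. Their value is at least $s$, because either all skip accounts involved belong to $\mathcal S$, or $\mathcal T$ meets $\mathcal E$ by (3).

A bundle of type 3 costs at most $(\rho+\gamma)\gamma s$ by (b). Its value is at least $\gamma s$. This is clear if $a\in\mathcal S$. Otherwise, by (3), two of the $\rho+2$ chunks in $\mathcal T\cup\{b\}$ lie in $\mathcal E$, and (a) applies. Therefore $L\le(\rho+\gamma)L^*_\rho$.

### 2) Lower bounds

For $j\ge0$, say that $Q(j,\alpha,\alpha')$ holds if, for every $\epsilon>0$, some test with $j+2$ helpers forces every deterministic causal policy with memory $j$ to satisfy

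$$L\ge1,\qquad(1+\epsilon)L\ge\alpha L^*_j+\alpha'L^*_{j+1}.$$

We claim that, for $\alpha,\alpha'\ge1$,

$$Q(j,\alpha,\alpha')\ \Longrightarrow\ Q(j+1,\alpha+1,\alpha'-1). \tag{12}$$

Take a test for some $\epsilon<1$, with total penalty $K$. Put $W=(\alpha+\alpha')K/\epsilon$ and $J=\lceil W/\epsilon\rceil$. Concatenate $J$ copies, followed by one marker of penalty $W$ on a new helper. Deliver the marker first. Run the copies in turn until the marker is abandoned or all copies are completed, and then flush.

Let $X$, $Y$ and $Y'$ be the sums of $L$, $L^*_j$ and $L^*_{j+1}$ over the completed copies. The oracle can abandon the interrupted copy, if there is one, and either keep or abandon the marker. This gives

$$L^*_{j+1}\le Y+K,\qquad L^*_{j+1}\le W+Y'+K,\qquad L^*_{j+2}\le Y'+K.$$

Adding these with weights $\alpha$, $1$ and $\alpha'-1$ yields

$$(\alpha+1)L^*_{j+1}+(\alpha'-1)L^*_{j+2}\le\alpha Y+\alpha'Y'+(1+\epsilon)W\le(1+\epsilon)(X+W).$$

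Either $L\ge X+W$ or $L\ge X\ge J$. In both cases $L\ge1$ and $X+W\le(1+\epsilon)L$, which proves (12).

Two unit chunks delivered in reverse order have $L\ge1=L^*_0$ and $L^*_1=0$. This gives $Q(0,1,\rho)$. Applying (12) $\rho$ times shows that $r(\rho,\rho+2)\ge\rho+1$.

For $\rho=1$, it remains to prove $Q(0,\varphi,1)$, since (12) then gives $r(1,3)\ge1+\varphi$. Place chunk $1$, of penalty $1$, on one helper. On the other, place a chunk of penalty $1/\varphi$ followed by $\lceil2/\epsilon\rceil$ small chunks of penalty $\epsilon$. Deliver from the second helper, checking after each delivery whether chunk $1$ has been abandoned. When it has, or when that helper is exhausted, flush. Let $m$ be the number of small chunks delivered before the flush.

- If chunk $1$ was abandoned and $m=0$, then $L\ge1$, $L^*_0\le1/\varphi$ and $L^*_1=0$.
- If it was abandoned and $m\ge1$, then $L\ge\varphi+(m-1)\epsilon$, $L^*_0\le1$ and $L^*_1\le m\epsilon$.
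- Otherwise, $L\ge1/\varphi+2=\varphi+1$ and $L^*_0,L^*_1\le1$.

In each case $L\ge1$ and $(1+\epsilon)L\ge\varphi L^*_0+L^*_1$. ∎

### 3) Corollary 1

The upper bound follows from Theorems 1 and 2. The lower bound needs an argument only when $3\le d<\rho+2$.

Take the test for $Q(j,j+1,0)$ with $j=d-3$. Append $\rho-j$ chunks of very large penalty on one more helper, and deliver them first. If the policy ever abandons one of them, flush. Its loss then exceeds $d$ times the total penalty of the original test, which bounds the oracle's loss. Otherwise the policy faces the original test with memory $j$, and the oracle loses at most $L^*_j$ of that test. Hence $r(\rho,d)\ge j+1=d-2$. ∎

## Appendix D: Proof of Theorems 3 and 4

### 1) The two-ended rule

Take unit penalties. Each application of the rule loses two chunks. At most $|\mathcal S|$ applications have their head in $\mathcal S$, since that head is skipped. To count the others, let $a$ be the current head and define

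$$\psi=\max_{a\le k\le n+1}\bigl(|\mathcal R(k)\cap\mathcal E|-|\mathcal R(k)\cap\mathcal D|\bigr)\ge0.$$

This quantity starts at zero. It can rise only when a chunk of $\mathcal E$ is delivered, and then by at most one.

At an application with $a\notin\mathcal S$, (3) gives $\psi\ge1$. Let $z$ be the highest waiting chunk. The terms with $k\ge z$ are nonpositive, since for them $\mathcal R(k)\subseteq\mathcal D$. Discarding $z$ lowers all the other terms by one, so $\psi$ falls by one. There are thus at most $|\mathcal E|$ such applications, and $L\le2(|\mathcal S|+|\mathcal E|)=2L^*_\rho$.

### 2) The water-filling policy

A chunk that ceases to be open never reopens, so at most $B$ chunks are open after each step. Every chunk left waiting has water, and lies above a missing chunk of level less than $\Theta\le1$. It is therefore open, and the policy has memory $B$.

Let $Z$ be the total amount poured. At a pouring step, let $a$ be the lowest missing chunk outside $\mathcal S$, or $n+1$ if there is none. By (3), at most $\rho$ open chunks are both above $a$ and outside $\mathcal E$. Every other open chunk belongs to $\mathcal E$ or pours only into $\mathcal S$. The chunks of $\mathcal E$ can supply at most $w(\mathcal E)$, and those of $\mathcal S$ can receive at most $w(\mathcal S)$. Hence

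$$\frac{B+1-\rho}{B+1}\,Z\le L^*_\rho,\qquad\text{i.e.,}\qquad Z\le\kappa L^*_\rho.$$

If $\Theta=1$, each skipped chunk has received its full penalty in water, and each discarded chunk has poured its full penalty. So $L\le2Z$, which proves a).

For b), let $F(x)=(e^x-1)/(e-1)$. A chunk $a$ with final level $\ell_a$ is skipped with probability $F(\ell_a)$. Its expected skipping loss therefore equals a charge of $F'(x)$ per unit of water received at level $x$.

A chunk $b$ is discarded only if it has poured all of $w_b$ and some missing chunk below it still has level less than $\Theta$. The lowest level below $b$ never decreases. So the probability of discarding $b$ is at most $1-F(x)$ for every level $x$ at which $b$ poured. Its expected discarding loss is thus covered by a charge of $1-F(x)$ per unit poured at level $x$.

Since $F'(x)+1-F(x)=e/(e-1)$, we obtain $\mathbb E[L]\le\frac e{e-1}Z$.

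### 3) Lower bounds

Take unit penalties. Place chunks $1,\dots,m$ on one helper and the next $m^2$ chunks on another. In sample path number $t\in\{1,\dots,m^2\}$, the second helper delivers $t$ chunks and the video is then flushed. Clearly $L^*_\rho\le\min\{m,t\}$.

Fix a deterministic causal policy with memory $B$. Let $T\ge1$ be the first number of initial deliveries from the second helper after which it has abandoned all of $1,\dots,m$. Set $T=\infty$ if there is none. By (1),

$$L\ge\min\{t,T-1\}-B+m\,1\{t\ge T\}. \tag{13}$$

If $T<\infty$, the path $t=T$ gives $L\ge m$ and $L\ge2L^*_\rho-B-1$. If $T=\infty$, the path $t=m^2$ gives $L\ge m^2-B$. Letting $m\to\infty$ proves the deterministic bound $2$.

For randomized policies, draw $t$ with $\Pr(t\ge i)=q^{i-1}$ for $1\le i\le m^2$, where $q=1-1/m$. The expectation of the right side of (13) is $m-B$ for finite $T$, and $m(1-q^{m^2})-B$ for $T=\infty$. On the other hand, $\mathbb E[L^*_\rho]\le m(1-q^m)$. Averaging over the policy's random choices and letting $m\to\infty$ gives the bound $e/(e-1)$. ∎
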